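# How Many Sample Paths in Online Sampling Optimization? One, or Order $d\log T$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online sampling optimization (OSO) makes each decision by simulating $S$ futures and solving the resulting two-stage program. Baxi et al. (2025) proved that it is asymptotically optimal in online resource allocation when $S=1$, and asked for guarantees when $S\ge2$. We show that their guarantee does not extend, and we determine what replaces it. With $T$ i.i.d. requests and $d$ resources of capacity $B$, one sample path achieves the optimal competitive ratio $1-O(\sqrt{\log d/B})$. For every $S\ge2$, including $S=\infty$, the worst-case ratio tends to zero, even with three resources and polynomially large capacities. Relaxing the second stage to a linear program repairs the algorithm, but only beyond a threshold. Regret can be linear when $2\le S\le c\,d\log T$. It is $\widetilde O(d^{3/2}\sqrt T)$ when $S\ge C\,d\log T$, without any non-degeneracy or density assumption. The upper bound follows from a volume argument showing that sampling errors do not accumulate over time.

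## 1. Introduction

Cloud providers, airlines and retailers commit capacity before they know future demand. The resulting multi-stage stochastic programs are far too large to solve. A standard remedy is to simulate a few futures, optimize the current decision against their average, and repeat in the next period.

Baxi et al. (2025) call this method online sampling optimization, and they deployed it for rack placement in Microsoft's data centers. They proved that a single sample path is asymptotically optimal in online resource allocation. Most of their experiments favor several paths, and they left the analysis of that case as an open problem. The number of paths largely determines the size of the program solved in each period, so it is the main choice facing a user of the method.

It is natural to expect that additional paths preserve the guarantee. This paper shows that they do not, and finds how many are needed to recover it. The contributions are the following.

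- *An optimal guarantee for one sample path.* Single-sample OSO earns a fraction $1-12\sqrt{\ln(d+1)/B}$ of the offline optimum (Theorem 1). This removes the dependence on the horizon and matches the best rate of any online algorithm.
- *Failure for every larger number of paths.* With integer recourse, OSO may earn only $T/S+5$ when the optimum is about $T$ (Theorem 2). With either integer or linear recourse, it may earn a vanishing fraction of the optimum whenever $2\le S\le(d/30)\ln T$ (Theorem 3). Neither failure depends on tie-breaking.
- *A matching threshold for linear recourse.* With $S=O(d\log T)$ paths and a relaxed second stage, regret is $\widetilde O(d^{3/2}\sqrt T)$ for every capacity vector (Theorem 4). We require only bounded rewards, polynomially many options, and nonzero sizes that are at least inverse polynomial. Summing the usual sampling error over periods gives a term of order $T/\sqrt S$, which would call for about $T$ paths.

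## 2. Literature Review

**Scenario-based re-solving.** Acting on averaged hindsight values appears in revenue management (Talluri and van Ryzin 1999), in hindsight optimization (Chong et al. 2000), and in online anticipatory algorithms (Mercier and Van Hentenryck 2007). The single-path version is analyzed by Chen et al. (2023) for matching and by Baxi et al. (2025) for resource allocation and bin packing.

The closest multi-path result is due to Besbes et al. (2025). Their RAMS policy is multi-sample OSO. It inherits the regret of a reference policy that satisfies suitable one-step conditions, plus a simulation error that decays polynomially in the number of paths. Zhang (2026) obtains faster rates than ours for linear recourse with $S=\infty$, under regularity assumptions on the distribution. Anunrojwong et al. (2026) analyze finitely many scenarios in a one-dimensional storage problem. To our knowledge, no earlier work determines the number of paths needed in general, or separates one path from several. Besbes and Mouchtaki (2023) found a milder non-monotonicity of sample average approximation in the static newsvendor problem.

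**Online resource allocation.** The ratio $1-O(\sqrt{\log d/B})$ is attained by a different algorithm of Kesselheim et al. (2018). It cannot be improved even when the distribution is known (Devanur et al. 2019). Faw et al. (2026) nearly attain it for non-identical distributions from one sample each. The new content of Theorem 1 is that OSO itself attains this rate.

**Techniques.** Theorem 1 starts from the exchangeability argument of Baxi et al. (2025). Theorem 4 uses the regret decomposition of Vera and Banerjee (2021) and the conformal decomposition of Rockafellar (1969). Its volume argument is modeled on determinant potentials in linear bandits and online row sampling (Abbasi-Yadkori et al. 2011, Cohen et al. 2016). We apply that idea to a convex body built from near-optimal dual prices.

## 3. The Online Resource Allocation Problem

### 3.1. Problem Statement and Mathematical Notation

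There are $d$ resources with capacity vector $b\ge0$. A *request* $\xi$ is a finite set of *options* $x=(r(x),a(x))\in\mathbb R_+\times[0,1]^d$. Each option specifies a reward and a consumption vector. Every request contains the null option $(0,0)$, which represents rejection.

Requests $\xi_1,\dots,\xi_T$ are i.i.d., and the largest reward in a request has finite mean. In period $t$, the algorithm observes $\xi_t$ and irrevocably selects an option that fits in the residual capacity. Its total reward is $\mathrm{ALG}$. "Capacity $B$" means $b=B\mathbf 1$.

An instance is *$(m,\alpha)$-bounded* if each request has at most $m$ options, rewards are at most 1, and consumption entries lie in $\{0\}\cup[\alpha,1]$, where $0<\alpha\le1$.

### 3.2. Benchmarks

A *path* is a list $\omega$ of requests, and $\omega_n$ denotes an i.i.d. path of length $n$. Let $H(b;\omega)$ be the largest reward obtainable from $\omega$ with capacity $b$. Let $\bar H(b;\omega)$ be its linear relaxation, in which each request may receive a convex combination of its options. The hindsight optimum is $\mathrm{OPT}=H(b;\xi_1,\dots,\xi_T)$, and regret is $\mathbb E[\mathrm{OPT}]-\mathbb E[\mathrm{ALG}]$.

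A *rule* $y$ maps a request to one of its options, possibly at random. Define
$$\phi_n(b)=\mathbb E\,\bar H(b;\omega_n),\qquad u_n(b)=\max_y\{\,n\,\mathbb E\,r(y):\ n\,\mathbb E\,a(y)\le b\,\}.$$
The maximum exists because the mean vectors of rules form a compact convex set (Aumann 1965). We have $\mathbb E[\mathrm{OPT}]\le\phi_T(b)\le u_T(b)$.

## 4. Online Sampling Optimization

### 4.1. The Algorithm

> **Algorithm 1 (OSO with $S$ sample paths).** For $t=1,\dots,T$, with residual capacity $b_t$:
>
> **Observe** the request $\xi_t$.
>
> **Sample** $S$ fresh independent paths $\omega^1,\dots,\omega^S$ of length $T-t$.
>
> **Optimize** $\ r(x)+\frac1S\sum_{i=1}^S H(b_t-a(x);\omega^i)\ $ over $x\in\xi_t$ with $a(x)\le b_t$.
>
> **Implement** a maximizer $x_t$.

This is the algorithm of Baxi et al. (2025) without a regularizer. *Relaxed OSO* replaces $H$ by $\bar H$ and keeps the current decision integral. For $S=\infty$, the average is an expectation.

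For $S=1$, the current request and the sampled ones form a single integer program. We shuffle them uniformly before calling the solver, which plays the role of the equivariant solver of Baxi et al. Theorems 2–4 hold for every non-anticipative tie-breaking rule.

### 4.2. Theoretical Results

Proofs are in the Electronic Companion. The notation $O(\cdot)$ hides absolute constants.

**One sample path.**

**Theorem 1.** *For every distribution, horizon and capacity $B$, single-sample OSO satisfies*
$$\mathbb E[\mathrm{ALG}]\ge\Big(1-12\sqrt{\ln(d+1)/B}\Big)\,u_T(B\mathbf 1).$$

Thus $B=O(\varepsilon^{-2}\log(d+1))$ suffices for a $(1-\varepsilon)$-approximation. The earlier requirement was of order $\varepsilon^{-2}\log(dT/\varepsilon)\log^3(1/\varepsilon)$. The proof (EC.1) uses the symmetry between the current request and the sampled ones. A second path destroys this symmetry.

**Several sample paths.**

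**Theorem 2.** *For every $T\ge9$ and $2\le S\le\infty$, there is an instance with two resources, capacity $T/2$ and rewards in $[0,1]$ on which $\mathbb E[\mathrm{OPT}]\ge T-1$, while OSO has $\mathbb E[\mathrm{ALG}]\le T/S+5$.*

In this instance (EC.2), every simulated future can be packed perfectly. OSO gives up most of the current reward to keep a perfect packing possible. That possibility is worth one unit in total, but the algorithm pays for it in every period.

**Theorem 3.** *For every $d\ge3$ and $T\ge T_0(d)$, there is a $(4T+1,\frac1{4T})$-bounded instance with $d$ resources, capacity $\lfloor T^{1/10}\rfloor$ and $\mathbb E[\mathrm{OPT}]\ge T/2$ that has the following property. For all $2\le S\le\frac d{30}\ln T$, both OSO and relaxed OSO have $\mathbb E[\mathrm{ALG}]=O(dT^{9/10})$.*

This failure is unrelated to integrality (EC.3). A resource that is the bottleneck on none of the sampled paths appears to be free. When the paths disagree about the price of another resource, a compromise option wins by a negligible margin and wastes the apparently free one. The resource that appears free changes over time, and eventually all are wasted.

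**Corollary 1.** *For any choice of $S=S(T)\ge2$, the worst-case competitive ratio of OSO is $O(1/\log T)$, even with three resources and $B\ge\lfloor T^{1/10}\rfloor$.*

To see this, use Theorem 3 when $S\le\frac1{10}\ln T$. Otherwise, use Theorem 2 and add an unused resource. On all these instances, the ratio of single-sample OSO tends to one.

**The threshold.** Our main positive result shows that Theorem 3 is tight.

**Theorem 4.** *There is an absolute constant $C$ such that the following holds. Consider an $(m,\alpha)$-bounded instance with any capacity vector $b$, and let $\ell=6\ln(2mdT/\alpha)$. If $Cd\ell\le S\le\infty$, relaxed OSO satisfies*
$$\phi_T(b)-\mathbb E[\mathrm{ALG}]\le C(d+\ell)\sqrt{dT\ell}.$$

The proof (EC.4) has three steps. First, at every state, some rule that ignores the future loses only $\widetilde O(d^{3/2}/\sqrt T)$ against hindsight. Second, relaxed OSO loses at most a constant times that amount, plus $O(\ell/S)$ times its worst excess loss over typical futures. Third, a large worst excess loss forces a certain convex body to grow in volume. The total growth is limited, so these excess losses sum to $O(d)$ times the regret, plus $\widetilde O(d^{3/2}\sqrt T)$. The resulting inequality bounds the regret once $d\ell/S$ is a small constant.

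**Discussion.** The table gives the worst case for fixed $d\ge3$ and large $T$, over instances with $m,1/\alpha\le T^8$ and $B\ge\lfloor T^{1/10}\rfloor$.

| Sample paths | Integer recourse | Linear recourse |
|---|---|---|
| $S=1$ | ratio tends to 1 | not studied |
| $2\le S\le c\,d\log T$ | ratio tends to 0 | ratio tends to 0, linear regret |
| $C\,d\log T\le S\le\infty$ | ratio tends to 0 | regret $\widetilde O(\sqrt T)$ |

The constants $c$ and $C$ do not depend on $d$. The exponent $1/2$ cannot be improved by any policy uniformly over distributions (Besbes et al. 2025). The last row also shows that solving the recourse exactly can be much worse than relaxing it, since Theorem 4 applies to the instance of Theorem 2.

The negative results are worst-case statements, and their instances depend on $T$. They rule out a distribution-free guarantee like Theorem 1. They do not conflict with gains observed on particular distributions.

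## 5. Conclusion

This paper shows that the performance of OSO is not monotone in the number of sample paths. Two designs have guarantees: one path with the exact integer program, or order $d\log T$ paths with linear recourse. Intermediate sample sizes can lose almost all of the reward, and so can integer recourse with several paths.

Several questions remain. We have not determined the threshold for $d\le2$, or the best dependence on $d$ in the regret bound of Theorem 4. It would also be useful to know whether a regularizer can make multi-sample OSO safe with integer recourse.

---

# Electronic Companion

## EC.1. Proof of Theorem 1

### EC.1.1. Preliminaries

Suppose that $n$ periods remain, including the current one, and that the residual capacity is $b$. After shuffling, the solver receives an i.i.d. path. The position of the current request is uniform and independent of that path. Hence
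$$\mathbb E[r(x_t)\mid\text{past}]=\tfrac1n\,\mathbb E H(b;\omega_n),\qquad \mathbb E[a(x_t)\mid\text{past}]\le b/n.\tag{1}$$

Write $U=u_T(B\mathbf 1)$ and $l=\ln(d+1)$. In the next two lemmas, fix $n$ such that $\beta=nB/T\ge4l$, and put $\theta=\sqrt{l/\beta}\le1/2$. We use $e^{sv}\le1+(s+s^2)v$ for $s,v\in[0,1]$.

### EC.1.2. Lemmas 1 and 2: residual capacity and its value

**Lemma 1.** *Let $\kappa$ be the minimum of $\beta$ and the $d$ residual capacities when $n$ periods remain. Then $\mathbb E\kappa\ge\beta-3\sqrt{\beta l}$.*

*Proof.* Let $c_i$ be the capacity of a fixed resource when $i$ periods remain, so that $c_T=B$. Define $\theta_n=\theta$ and $\theta_i=\theta_{i-1}-(\theta_{i-1}+\theta_{i-1}^2)/i$ for $i>n$. These numbers lie in $(0,1/2]$. By (1),
$$\mathbb E e^{-\theta_{i-1}c_{i-1}}\le\mathbb E e^{-\theta_ic_i}.$$
Since $i\theta_i=(i-1)\theta_{i-1}-\theta_{i-1}^2$, we have $\theta_i\le n\theta/i$. Therefore
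$$T\theta_T\ge n\theta-\sum_{i\ge n}(n\theta/i)^2\ge n\theta-2n\theta^2 .$$
It follows that $\mathbb E e^{\theta(\beta-c_n)}\le e^{\theta\beta-\theta_TB}\le e^{2\theta^2\beta}$. Summing over resources gives $\mathbb E e^{\theta(\beta-\kappa)}\le(d+1)e^{2\theta^2\beta}$. By Jensen's inequality, $\mathbb E(\beta-\kappa)\le l/\theta+2\theta\beta=3\sqrt{\beta l}$. ∎

**Lemma 2.** *For fixed $\kappa\in[0,\beta]$, we have $\mathbb E H(\kappa\mathbf 1;\omega_n)\ge(\kappa-1-2\sqrt{\beta l})\,U/B$.*

*Proof.* We may assume $\kappa>1$. Apply an optimal rule for $U$ to the requests in order. Each request has mean reward $U/T$ and mean consumption at most $\rho=B/T$ in each resource. Add a dummy resource of which each request consumes exactly $\rho$.

Let $\tau$ be the first index at which one of the $d+1$ cumulative loads $X_{\tau,j}$ exceeds $\kappa-1$. The dummy resource ensures $\tau\le n$. The first $\tau$ options fit in $\kappa\mathbf 1$. By Wald's identity, their expected reward is $\rho\,\mathbb E\tau\cdot U/B$.

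Optional stopping gives $\mathbb E\exp(\theta X_{\tau,j}-(\theta+\theta^2)\rho\tau)\le1$ for each $j$. Summing over $j$ and applying Jensen's inequality, we get $\theta(\kappa-1)-(\theta+\theta^2)\rho\,\mathbb E\tau\le l$. Since $\rho\tau\le\beta$, this gives $\rho\,\mathbb E\tau\ge\kappa-1-l/\theta-\theta\beta$. ∎

### EC.1.3. Conclusion of the proof

By (1), the monotonicity of $H$ and the two lemmas, the expected reward when $n$ periods remain is at least
$$\frac U{nB}\big(\beta-1-5\sqrt{\beta l}\big)\ge\frac UT\Big(1-6\sqrt{l/\beta}\Big).$$
Here we used $\sqrt{\beta l}\ge2l>1$. If $\beta<4l$, the right-hand side is negative and is still a lower bound. Summing over $n$, with $\sum_{n\le T}n^{-1/2}\le2\sqrt T$, proves the theorem. ∎

## EC.2. Proof of Theorem 2

**The instance.** Put $S_0=\min\{S,T\}$, $\delta=1/S_0+1/T<1$ and $\epsilon_i=(4T)^{-i}$. Each request has a uniform label $i\in\{1,\dots,T^7\}$. Besides the null option, it has:

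- a *safe* option, with reward $\delta$ and consumption $(\frac12,\frac12)$;
- for each label $j\ne i$, an *arc* $i\to j$, with reward 1 and consumption $(\frac12+\epsilon_i-\epsilon_j,\ \frac12-\epsilon_i+\epsilon_j)$.

For $k\le T$, a collection of $k$ non-null options fits in $(k/2,k/2)$ exactly when the perturbations sum to zero. The coefficient of each $\epsilon_i$ in that sum is an integer of absolute value at most $T$. Hence the sum vanishes exactly when every label is the head of as many arcs as it is the tail of.

Two or more requests with distinct labels can all be served by arranging their arcs in a cycle. Labels repeat with probability at most $T^{-5}$, so $\mathbb E[\mathrm{OPT}]\ge T-1$.

**One decision.** Suppose that all earlier decisions were safe and that $n\ge2$ periods follow the current one. Each resource has $(n+1)/2$ units left. On a sampled path, the current reward plus the recourse value is:

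- at most $n$ for the null option;
- at least $\delta$ for the safe option, and equal to $n+\delta$ if the path has distinct labels;
- at most $n+1$ for an arc $i\to j$, and at most $n$ if label $j$ is absent from the path.

The last bound holds because no arc can then leave $j$, so some request must be rejected.

Call the period *regular* if every label occurs in at most a fraction $1/S_0$ of the paths, and at most a fraction $T^{-2}$ of the paths have a repeated label. In a regular period, the safe option scores at least $\delta+n(1-T^{-2})>n+1/S_0$. Every other option scores at most $n+1/S_0$. The safe option is therefore the unique maximizer.

**All decisions.** If $S=\infty$, every period is regular. Otherwise, let $k=\lfloor S/S_0\rfloor+1\ge2$. Some label occurs in $k$ or more paths with probability at most
$$T^7\binom Sk T^{-6k}\le T^7(eS_0T^{-6})^k\le e^2T^{-3}.$$
By Markov's inequality, the second condition fails with probability at most $T^{-3}$. Thus the first $T-2$ decisions are all safe, except with probability $9T^{-2}$. Consequently,
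$$\mathbb E[\mathrm{ALG}]\le T\delta+2+9/T\le T/S+5.\qquad∎$$

*Remark.* The tiny perturbations serve only to keep $d=2$. With one resource per label, let the safe option consume $\frac12\mathbf 1$, and let the arc $i\to j$ consume $\frac12(\mathbf 1+\mathbf e_i-\mathbf e_j)$. The same proof then applies with entries in $\{0,\frac12,1\}$, and $B=T/2$ is still much larger than $\log d$.

## EC.3. Proof of Theorem 3

### EC.3.1. The instance

Put $B=\lfloor T^{1/10}\rfloor$, $M=B^4$, $P=4T$ and $d'=d-1$. We describe the instance in integer units. Resource 0 has $BP$ units, and resources $1,\dots,d'$ have $T$ units each.

| Request | Probability | Consumption of non-null options | Reward |
|---|---|---|---|
| Bundle | $1/2$ | 1 unit of each of $1,\dots,d'$ | $1$ |
| Single $k$, for $1\le k\le d'$ | $1/B$ each | 1 unit of $k$ | $1$ |
| Spot | $B/T$ | $i$ units of 0, for any $i\in\{1,\dots,P\}$ | $i/P$ |
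| Switch | the remainder | *clean:* 2 units of 0 | $1/P$ |
| | | *wasteful $k$*, for any $1\le k\le d'$: 1 unit of 0 and $M$ units of $k$ | $(1-1/T)/P$ |

For large $T$, switches have probability at least $1/3$. Divide the units of resource 0 by $P$ and those of the other resources by $T/B$. This gives capacity $B$ and a $(4T+1,\frac1{4T})$-bounded instance. All bundles can be accepted, so $\mathbb E[\mathrm{OPT}]\ge T/2$.

### EC.3.2. The recourse value

Consider a path of length at most $T$ with $F$ bundles, $N_k$ singles of type $k$, $A$ spots and $Q$ switches. Let $c$ be an integer capacity vector with $BP-2T\le c_0\le BP$. We claim that
$$H(c;\omega)=\bar H(c;\omega)=V(c)+\begin{cases}A+Q/P,&A<B,\\ c_0/P,&A\ge B,\end{cases}\tag{2}$$
where
$$V(c)=\sum_{k=1}^{d'}\min\{c_k,N_k\}+\min\Big\{F,\ \min_{1\le k\le d'}(c_k-N_k)^+\Big\}.$$

With $f$ bundles accepted, bundles and singles earn at most $f+\sum_k\min\{N_k,c_k-f\}$. This expression increases in $f$ until the first resource binds and is nonincreasing afterward. Its maximum is $V(c)$, and it is attained at an integer.

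Spots and switches earn at most $A+Q/P$, and also at most $c_0/P$. If $A<B$, all full spots and clean switches fit, because $AP+2Q\le BP-2T$. If $A\ge B$, the spots can absorb exactly $c_0$ units. Neither solution uses another resource. This proves (2).

### EC.3.3. The probability of waste

Let $\tau=\lfloor T/B^2\rfloor$. Call a period $t\le\tau$ *active* if no spot has arrived before it and $\max_{k\ge1}c_k\ge3T/B$. In an active period, (2) applies after every feasible response to a switch.

Fix an active period, and let $k\ge1$ maximize $c_k$. Call a sampled path *permissive* if $N_k\le2T/B$ and $N_j\ge N_k+M$ for some $j\ne k$. On such a path, $c_k-M-N_k\ge(c_j-N_j)^+$. Removing $M$ units of resource $k$ therefore leaves $V$ unchanged.

Condition on any value $A\le2B$. By symmetry, $N_k$ is the strict maximum of the $N_j$ with probability at most $1/d'$. Each $N_j-N_k$ is a sum of i.i.d. variables in $\{-1,0,1\}$, with variance at least $T/B\ge BM^2$. By the Berry–Esseen theorem, $\mathbb P(|N_j-N_k|<M)=o(1)$. Also, $\mathbb P(N_k>2T/B)=o(1)$. Hence the path is permissive with conditional probability at least $1-1/d'-o(1)$, uniformly as $T\to\infty$ with $d$ fixed.

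The count $A$ is binomial with mean $B-o(1)$. The events $A<B$ and $B\le A\le2B$ therefore each have probability $1/2+o(1)$. For large $T$, we obtain
$$\mathbb P(\text{permissive},A<B)\ge\tfrac15,\qquad\mathbb P(\text{permissive},A\ge B)\ge\tfrac15,$$
$$\mathbb P(\text{permissive})\ge1-1.2/d'\ge e^{-2/d'}.$$

Consider the event that the current request is a switch, all $S$ paths are permissive, the first has $A<B$, and the second has $A\ge B$. Since $2S/d'\le\frac1{10}\ln T$, this event has probability at least
$$\tfrac1{75}\,e^{-2S/d'}\ge\tfrac1{150B}.$$

On this event, the fraction $\mu$ of paths with $A\ge B$ lies in $[1/S,1-1/S]$. By (2), the advantage over rejection is $(1-2\mu)/P$ for the clean option and $(1-\mu-1/T)/P$ for wasteful option $k$. The latter option is feasible. Because $S<T$, it is strictly better than both the clean option and rejection. Hence every maximizer is wasteful.

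### EC.3.4. Conclusion of the proof

Let $I_t$ indicate that period $t$ is inactive or that a wasteful option is chosen in it. Given any history, $I_t=1$ with probability at least $1/(150B)$.

If all of the first $\tau$ periods are active, the capacities imply $\sum_{t\le\tau}I_t\le d'T/B^4$. For large $T$, this is less than half of $\tau/(150B)$. By a Chernoff bound, it has probability at most $1/B$. A spot arrives during these periods with probability at most $1/B$.

Thus, except with probability $2/B$, resources $1,\dots,d'$ all fall below $3T/B$ by period $\tau$. In that case at most $\tau+3T/B$ bundles are ever accepted. Singles earn at most $d'T/B$ in expectation, and spots and switches earn at most $B$. Therefore $\mathbb E[\mathrm{ALG}]=O(dT/B)$. ∎

## EC.4. Proof of Theorem 4

### EC.4.1. Preliminaries

**Reduction to half of the horizon.** Put $W=\sqrt{dT\ell}$, $T'=\lceil T/2\rceil$ and $n_t=T-t+1$. Let $R_t$ be the reward earned before period $t$, and let $\Phi_t=R_t+\phi_{n_t}(b_t)$. We will show that
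$$\mathbb E[\Phi_1-\Phi_{T'+1}]=O((d+\ell)W).\tag{3}$$
After period $T'$, the algorithm is relaxed OSO with horizon $\lfloor T/2\rfloor$, and the hypothesis on $S$ still holds. Applying (3) repeatedly gives a geometric series, which proves the theorem.

We may assume $W\le T/2$, since otherwise (3) is immediate. Then $W\ge2d\ell\ge8$. We may also assume $b\le T\mathbf 1$, since larger capacities never bind. Note that $n_t\ge T/2$ for $t\le T'$, and that $\sum_{t\le T'}1/n_t\le1$.

**Duality.** Define
$$\Lambda=[0,1/\alpha]^d,\qquad h_\xi(\lambda)=\max_{x\in\xi}\{r(x)-\lambda\cdot a(x)\}\in[0,1],\qquad h=\mathbb E h_\xi.$$
Linear programming duality and the minimax theorem give
$$\bar H(b;\omega)=\min_{\lambda\in\Lambda}\Big\{\lambda\cdot b+\sum_{\xi\in\omega}h_\xi(\lambda)\Big\},\qquad u_n(b)=\min_{\lambda\in\Lambda}\{\lambda\cdot b+nh(\lambda)\}.\tag{4}$$
Prices can be restricted to $\Lambda$ because raising a coordinate above $1/\alpha$ does not change $h_\xi$.

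**Typical paths.** Call a path $\omega$ of length $n\le T$ *typical* if
$$\Big|\sum_{\xi\in\omega}h_\xi(\lambda)-nh(\lambda)\Big|\le2W\quad\text{for all }\lambda\in\Lambda.$$
A grid of mesh $1/(dT)$ in $\Lambda$ has at most $e^{d\ell/6}$ points. Rounding $\lambda$ to this grid changes the left-hand side by at most 2. By Hoeffding's inequality, an i.i.d. path is atypical with probability at most $2e^{d\ell/6-2d\ell}\le e^{-\ell}$.

By (4), for all $b\ge0$ and typical $\omega$ of length $n$,
$$|\bar H(b;\omega)-u_n(b)|\le2W,\qquad\text{and hence}\qquad 0\le u_n(b)-\phi_n(b)\le3W.\tag{5}$$

**Losses.** For a feasible option $x\in\xi_t$ and a path $\omega$ of length $n_t-1$, define
$$L_t(x,\omega)=\bar H(b_t;\xi_t,\omega)-r(x)-\bar H(b_t-a(x);\omega)\in[0,T].$$
Let $\bar L_t(x)$ be its mean over a fresh path, and let $\hat L_t(x)$ be its average over the sampled paths. Relaxed OSO minimizes $\hat L_t$. Moreover,
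$$\Phi_t-\Phi_{t+1}=\bar L_t(x_t)+\mu_t,\qquad\mu_t=\phi_{n_t}(b_t)-\mathbb E_\omega\bar H(b_t;\xi_t,\omega).\tag{6}$$
The $\mu_t$ are martingale differences in $[-1,1]$, because one request adds at most 1 to $\bar H$.

Write $D(t,t')=\sum_{t\le s<t'}\bar L_s(x_s)$ and $D=D(1,T'+1)$. By (6), the left-hand side of (3) equals $\mathbb E D$.

### EC.4.2. Lemmas 3 and 4: a reference rule with small loss

Put $k=W/d\in[1,T/2]$ and $\gamma=W/T$, so that $k\gamma=\ell$.

**Lemma 3.** *Let $T/2\le n\le T$, $b\ge0$ and $b'=b/(1+\gamma)$. There is a rule $y$ with $a(y)\le b$ and $n\,\mathbb E\,r(y)\ge u_n(b)-2W$ such that*
$$\mathbb E e^{\zeta a_j(y)}\le e^{\zeta b'_j/n}\quad\text{whenever }\zeta\ge0\text{ and }\zeta b'_j\le k.\tag{7}$$

*Proof.* Start from an optimal rule for $u_n(b')$, and note that $u_n(b')\ge u_n(b)/(1+\gamma)\ge u_n(b)-W$.

For each resource $j$, choose a level $\tau_j\ge0$ and an event of probability $k/n$, such that $a_j\ge\tau_j$ on the event and $a_j\le\tau_j$ off it. Ties are split at random. Let $y$ reject on the union of these $d$ events and follow the original rule otherwise. This reduces $n\,\mathbb E\,r$ by at most $dk=W$.

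We now have $a_j(y)\le\tau_j$ and $n\,\mathbb E\,a_j(y)\le b'_j-k\tau_j$. In particular, $\tau_j\le b'_j/k\le b_j$. If $b_j=0$, then (7) is trivial. Otherwise, $\zeta\tau_j\le k\tau_j/b'_j\le1$, and so
$$\ln\mathbb E e^{\zeta a_j(y)}\le\zeta(1+\zeta\tau_j)\,\mathbb E\,a_j(y)\le\frac{\zeta b'_j}n\Big(1+\frac{k\tau_j}{b'_j}\Big)\Big(1-\frac{k\tau_j}{b'_j}\Big)\le\frac{\zeta b'_j}n.\qquad∎$$

For $t\le T'$, let $y_t$ be the option that this rule, for $(n_t,b_t)$, assigns to $\xi_t$. It is drawn with independent randomness and is used only in the analysis.

**Lemma 4.** *For $t\le T'$, we have $\mathbb E\,\bar L_t(y_t)=\mathbb E\,\hat L_t(y_t)=O(dW/T)$.*

*Proof.* The equality holds because $y_t$ is chosen independently of the period-$t$ paths.

Condition on $b=b_t$ and put $n=n_t$. Apply the rule independently to $n$ i.i.d. requests, obtaining options $(r_i,a_i)$. Let $\bar H$ be the relaxed optimum for these requests. Let $\Delta_i$ be its decrease when request $i$ alone is forced to take $(r_i,a_i)$. Each $\Delta_i$ has the law of $L_t(y_t,\omega)$.

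We first show that, if $\sum_ia_i\le b$, then
$$\sum_{i=1}^n\Delta_i\le(d+1)\Big(\bar H-\sum_{i=1}^nr_i\Big).\tag{8}$$
Let $(r_i^*,a_i^*)$ be an optimal relaxed solution. Put $w_i=a_i-a_i^*$ for $i\ge1$, and $w_0=-\sum_{i\ge1}w_i$. The vector $\mathbf 1$ belongs to the cone
$$\Big\{z\in\mathbb R_+^{n+1}:\ \sum_{i=0}^nz_iw_i=0\Big\}.$$
The extreme rays of this cone have at most $d+1$ nonzero coordinates. We can therefore write $\mathbf 1=\sum_pz^p$, where each $z^p$ lies in the cone and has support of size at most $d+1$.

For any $z\le\mathbf 1$ in the cone, give request $i$ the mixture $(1-z_i)(r_i^*,a_i^*)+z_i(r_i,a_i)$. The total consumption is $(1-z_0)\sum_ia_i^*+z_0\sum_ia_i\le b$. The reward is $\bar H-\delta(z)$, where $\delta(z)=\sum_{i\ge1}z_i(r_i^*-r_i)$. By optimality, $\delta(z^p)\ge0$ for all $p$.

For a fixed $i$, let $z$ be the sum of those $z^p$ with $z^p_i>0$. Then $z_i=1$, so $\Delta_i\le\sum_{p:z_i^p>0}\delta(z^p)$. Summing over $i$ proves (8).

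By (7) with $\zeta=k/b'_j$, resource $j$ overflows with probability at most $e^{-k\gamma}=e^{-\ell}$. So the hypothesis of (8) fails with probability at most $de^{-\ell}\le T^{-6}$. By Lemma 3, $\mathbb E[\bar H-\sum_ir_i]\le2W$. Taking expectations gives $n\,\mathbb E\Delta_1\le(d+1)(2W+1)+1$. ∎

If $S=\infty$, then $\bar L_t(x_t)\le\bar L_t(y_t)$, and (3) follows. From now on, $S$ is finite.

### EC.4.3. Lemma 5: the sampling error in one period

For a feasible $x\in\xi_t$, define the excess loss and its worst value by
$$Z_t(x,\omega)=\big(L_t(x,\omega)-L_t(y_t,\omega)\big)^+\,\mathbb 1\{\omega\text{ typical}\},\qquad z_t(x)=\operatorname*{ess\,sup}_\omega Z_t(x,\omega).$$
Neither function depends on the paths sampled in period $t$. Let $\bar Z_t(x)$ and $\hat Z_t(x)$ be the mean and the sample average of $Z_t(x,\cdot)$. Put $q=2\ell/S$.

Let $\mathcal E$ be the event that the following six conditions hold. In the first four, $1\le t<t'\le T'+1$ are arbitrary, and sums range over $t\le s<t'$.

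1. The path $(\xi_t,\dots,\xi_{t'-1})$ is typical.
2. $|\sum_s\mu_s|\le2W$.
3. $\sum_sr(y_s)\ge\sum_su_{n_s}(b_s)/n_s-4W$.
4. $\sum_sa(y_s)\le\sum_sb_s/n_s+\gamma b_t$.
5. In every period $t\le T'$, at least half of the sampled paths are typical.
6. For every $t\le T'$ and feasible $x\in\xi_t$, we have $\bar Z_t(x)\le2\hat Z_t(x)+qz_t(x)$.

For a fixed interval, resource or option, each condition fails with probability $O(e^{-\ell})$:

- Condition 1 was treated in EC.4.1.
- Conditions 2 and 3 follow from Azuma's inequality and Lemma 3.
- Condition 4 is trivial in coordinate $j$ if $b_{t,j}=0$. Otherwise, take $\zeta=k/b_{t,j}$. Since $b_s\le b_t$, (7) makes $\exp\big(\zeta\sum_s(a_j(y_s)-b_{s,j}/n_s)\big)$ a supermartingale. Markov's inequality gives the bound $e^{-k\gamma}$.
- Condition 5 follows from Markov's inequality.
- For condition 6, a variable $Z\in[0,z]$ with $z>0$ satisfies $\mathbb E e^{-Z/z}\le e^{-\mathbb EZ/(2z)}$. Apply Markov's inequality to the product over the $S$ paths.

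A union bound gives $\mathbb P(\mathcal E^c)=O((dT^2+mT)e^{-\ell})=O(T^{-4})$.

**Lemma 5.** *Put $z_t=z_t(x_t)$ and $\eta_t=\bar L_t(y_t)+2\hat L_t(y_t)+Te^{-\ell}$. On $\mathcal E$, for all $t\le T'$,*
$$\bar L_t(x_t)\le\eta_t+qz_t,\qquad z_t\le9W,\qquad\bar L_t(x_t)\le10W.$$

*Proof.* Losses are nonnegative and $x_t$ minimizes $\hat L_t$, so $\hat Z_t(x_t)\le\hat L_t(x_t)\le\hat L_t(y_t)$. Also, $\bar L_t(x_t)\le\bar L_t(y_t)+\bar Z_t(x_t)+Te^{-\ell}$. Condition 6 gives the first inequality.

The null option always has loss at most 1, so $\hat L_t(x_t)\le1$. By condition 5, some typical path has $L_t(x_t,\omega)\le2$. By (5), $L_t(x_t,\cdot)$ varies by at most $8W+1$ over typical paths. It is therefore at most $9W$ on all of them, which gives the other two inequalities. ∎

The bound $z_t\le9W$ alone does not give sublinear regret. The next two lemmas control the sum of the $z_t$.

### EC.4.4. Lemma 6: later decisions evaluated at earlier prices

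Define the dual gap and an affine function of the prices by
$$g_t(\lambda)=\lambda\cdot b_t+n_th(\lambda)-u_{n_t}(b_t)\ge0,$$
$$e_t(\lambda)=\big[r(y_t)-\lambda\cdot a(y_t)\big]-\big[r(x_t)-\lambda\cdot a(x_t)\big].$$

**Lemma 6.** *On $\mathcal E$, for all $1\le t\le t'\le T'+1$ and $\lambda\in\Lambda$,*
$$g_{t'}(\lambda)+\sum_{t\le s<t'}|e_s(\lambda)|\le3g_t(\lambda)+2D(t,t')+21W.$$

*Proof.* Fix $\lambda$ and omit it from the notation. Sums range over $t\le s<t'$. Let $c_s=h_{\xi_s}-r(x_s)+\lambda\cdot a(x_s)\ge0$ be the reduced cost of $x_s$, and let $c'_s\ge0$ be that of $y_s$. Then $|e_s|=|c_s-c_s'|\le c_s+c'_s$.

Put $U_s=R_s+u_{n_s}(b_s)$. The definitions give
$$(U_s+g_s)-(U_{s+1}+g_{s+1})=c_s+h-h_{\xi_s}.$$
By (5), (6) and condition 2, we have $U_t-U_{t'}\le D(t,t')+5W$. Summing the identity and using condition 1, we obtain
$$g_{t'}+\sum_sc_s\le g_t+D(t,t')+7W.\tag{9}$$
Applied to shorter intervals, (9) shows that its right-hand side also bounds every $g_s$ with $t\le s\le t'$.

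Next, conditions 1, 3 and 4 give
$$\sum_sc'_s\le\sum_s\frac{g_s}{n_s}+6W+\gamma\,\lambda\cdot b_t.$$
We have $\sum_s1/n_s\le1$ and $\gamma\,\lambda\cdot b_t\le\gamma(g_t+T)\le g_t+W$. Hence $\sum_sc'_s\le2g_t+D(t,t')+14W$. Adding (9) completes the proof. ∎

### EC.4.5. Lemma 7: the volume argument

**Lemma 7.** *On $\mathcal E$, we have $\sum_{t\le T'}z_t\le C_0\,d\,(D+W\ell)$ for an absolute constant $C_0$.*

*Proof.* The argument is deterministic on $\mathcal E$.

*Step 1: the potential.* Identify an affine function of $\lambda$ with its coefficient vector in $\mathbb R^{d+1}$. Define the symmetric convex body
$$\mathcal P_t=\{e:\ |e(\lambda)|\le g_t(\lambda)+W\ \text{ for all }\lambda\in\Lambda\},$$
and let $v_t=\ln\operatorname{vol}(\mathcal P_t)$. The body contains the cube of radius $\alpha/(d+1)$. Evaluating at $\lambda=0$ and at the unit vectors shows that it lies in the cube of radius $5T$. Therefore
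$$v_1-v_{T'+1}\le(d+1)\ln\big(5T(d+1)/\alpha\big)=O(d\ell).\tag{10}$$

*Step 2: blocks.* Split $1,\dots,T'$ into consecutive blocks, closing a block as soon as its total loss $\sum\bar L_t(x_t)$ reaches $W$. There are $J\le1+D/W$ blocks. By Lemma 5, each has total loss at most $11W$.

Fix a block $t_0\le t<t_1$. For $t_0\le t\le t_1$, define the Minkowski sum
$$\mathcal K_t=\mathcal P_{t_1}+\sum_{t\le s<t_1}[-e_s,e_s].$$
By Lemma 6, every $e\in\mathcal K_t$ satisfies
$$|e(\lambda)|\le3g_t(\lambda)+44W\quad\text{for all }\lambda\in\Lambda.\tag{11}$$
In particular, $\mathcal K_{t_0}\subseteq44\,\mathcal P_{t_0}$. For $t$ in the block, let $\rho_t\ge0$ be the least number with $e_t\in\rho_t\mathcal K_{t+1}$.

*Step 3: a large $z_t$ forces a large $\rho_t$.* Let $\omega$ be a typical path of length $n_{t+1}$, and let $\lambda\in\Lambda$ be optimal in (4) for $\bar H(b_{t+1};\omega)$. Typicality and (5) give $g_{t+1}(\lambda)\le4W$. Using the same $\lambda$ to bound $\bar H(b_t-a(y_t);\omega)$ from above, and then (11), we get
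$$L_t(x_t,\omega)-L_t(y_t,\omega)\le e_t(\lambda)\le56W\rho_t.$$
Together with Lemma 5, this yields
$$z_t\le\min\{9W,\,56W\rho_t\}=O\big(W\ln(1+\rho_t)\big).\tag{12}$$

*Step 4: a large $\rho_t$ forces volume growth.* Suppose that $e_t\ne0$. If $w$ and $w+se_t$ both lie in $\mathcal K_{t+1}$, then symmetry and convexity put $se_t/2$ in $\mathcal K_{t+1}$. So every chord of $\mathcal K_{t+1}$ parallel to $e_t$ has length at most $2\|e_t\|/\rho_t$. Adding the segment $[-e_t,e_t]$ lengthens each such chord by $2\|e_t\|$. By Fubini's theorem,
$$\operatorname{vol}(\mathcal K_t)\ge(1+\rho_t)\operatorname{vol}(\mathcal K_{t+1}).$$
This also holds when $e_t=0$. Since $\mathcal K_{t_1}=\mathcal P_{t_1}$ and $\mathcal K_{t_0}\subseteq44\,\mathcal P_{t_0}$,
$$\sum_{t_0\le t<t_1}\ln(1+\rho_t)\le(d+1)\ln44+v_{t_0}-v_{t_1}.$$

The potentials telescope over the blocks. By (10) and (12),
$$\sum_{t\le T'}z_t=O\big(W(dJ+d\ell)\big)=O\big(d(D+W\ell)\big).\qquad∎$$

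### EC.4.6. Conclusion of the proof

On $\mathcal E$, Lemmas 5 and 7 give
$$D\le\sum_{t\le T'}\eta_t+\frac{2C_0d\ell}S\,(D+W\ell).$$
If $S\ge4C_0d\ell$, this implies $D\le2\sum_t\eta_t+W\ell$. The $\eta_t$ are nonnegative, and Lemma 4 gives $\mathbb E\sum_t\eta_t=O(dW)$. Outside $\mathcal E$, we have $D\le T^2$, and $\mathbb P(\mathcal E^c)=O(T^{-4})$. Hence $\mathbb ED=O((d+\ell)W)$. This is (3), and Theorem 4 follows. ∎
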